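# Policy Error Lower Bounds for Factored Linear Models: How Much Can a Better Norm Gain?

Claude

*Autonomous unpublished manuscript*

## Abstract

Ávila Pires and Szepesvári (2016) bound the policy error of a factored linear model whose compressed Bellman operator is a contraction. Their argument accepts any Banach lattice norm on the compressed space, while their policy error theorems use weighted supremum norms. We determine, up to absolute constants, how far the range of admissible discount factors can extend beyond what weighted norms give. Suppose that each prediction uses at most $s$ of the $n$ compressed coordinates, and that there are $m$ actions. Then the best weighted $L^p$ norm loses a worst-case factor of order $\Gamma$, where

$$\frac1{\log \Gamma^2}=\frac1{\log m}+\frac1{\log s}.$$

Beyond this factor, we construct MDPs in which the policy error grows exponentially with the horizon. An example shows that every weighted symmetric norm can lose this much. For dense models with many actions, weighted supremum and $L^2$ norms lose $\Theta(\sqrt n)$, while weighted $L^4$ norms lose only $\Theta(n^{1/4})$, which is optimal.

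## 1 Introduction

A factored linear model (Yao et al., 2014) replaces the transition kernel of a Markov decision process by a product $\mathcal Q\mathcal R$. Planning then involves only the small operator $K=\mathcal R\mathcal Q$. Ávila Pires and Szepesvári (2016) showed that the loss of the resulting policy is controlled by the model's error at two value functions, provided that $\gamma\|K\|<1$. Here $\gamma$ is the discount factor, and the norm may come from any Banach lattice on the compressed space. They regard $L^p$ norms as restrictive for this purpose and settle on weighted supremum norms. They also ask how far the assumptions of their analysis can be weakened.

For nonnegative $K$, weighted supremum norms lose nothing (cf. Blondel and Nesterov, 2009). However, the framework is designed to admit signed kernels, such as those fitted by least squares. A signed kernel can violate the contraction condition in two situations: the norm may be badly chosen, or the model may really amplify errors. How badly must the condition fail before we can be sure of the latter?

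**Contributions.** We answer this question with matching bounds. Theorem 2 limits what any Banach lattice can gain over weighted $L^p$ norms. Theorem 5 turns the failure of contraction into a lower bound on the policy error itself. Theorem 7 shows that both results are tight. The table gives the worst-case ratio between the discount factor at which errors start to grow exponentially and the largest one that a family of norms can certify.

| Weighted norms used | Worst-case ratio | Worst case over models with $n$ coordinates |
|---|---|---|
| Supremum | $\Theta(\sqrt s)$ | $\Theta(\sqrt n)$ |
| $L^2$ | $\Theta(\sqrt m)$ | $\Theta(\sqrt n)$ |
| $L^p$, fixed $p>2$ | $\Theta(\max\{m^{1/p},s^{1/2-1/p}\})$ | $\Theta(n^{\max\{1/p,\,1/2-1/p\}})$ |
| All $L^p$, or all symmetric norms | $\Theta(\Gamma)$ | $\Theta(n^{1/4})$ |

The first two rows rest on classical inequalities, and the last two are our main contribution. Interpolating between the classical cases gives the *product* of $m^{1/p}$ and $s^{1/2-1/p}$, which never beats the better endpoint. We show that the *maximum* suffices.

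Sections 2 and 3 fix the notation, and Section 4 states the contraction assumption. Section 5 reviews earlier bounds and presents our results, which are discussed in Section 6. The supporting lemmas are proved in the appendices.

## 2 Markov Decision Processes

An MDP has a finite state space $\mathcal X$, a finite action set $\mathcal A$ with at least two elements, stochastic matrices $\mathcal P^a$, and reward vectors $r^a$. For a discount factor $\gamma\in(0,1)$, the value function of a policy $\pi$ is $V^\pi$. The optimal value function solves $V^*=\max_a(r^a+\gamma\mathcal P^aV^*)$. The *policy error* of $\pi$ is $\|V^*-V^\pi\|_\infty$.

Maxima, absolute values, products, powers and inequalities of vectors are taken coordinatewise. We write $[n]=\{1,\dots,n\}$.

## 3 Factored Linear Models

Let $\mathcal R$ evaluate a value function at $n$ states, called *anchors*, and let $\mathcal Q^a:\mathbb R^n\to\mathbb R^{\mathcal X}$ be linear. The *compressed kernel* $K=(K^a)_{a\in\mathcal A}$ consists of the $n\times n$ matrices $K^a=\mathcal R\mathcal Q^a$. The model defines a policy $\hat\pi$ through

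$$u^*=\max_a(\mathcal Rr^a+\gamma K^au^*),\qquad \hat\pi(x)\in\arg\max_a\,(r^a+\gamma\mathcal Q^au^*)(x).$$

It is *viable* if $u^*$ exists and is unique. Its *model error* is

$$\varepsilon=\max_{V\in\{V^*,V^{\hat\pi}\}}\max_a\|(\mathcal P^a-\mathcal Q^a\mathcal R)V\|_\infty .$$

**Types.** For integers $m,s\ge2$, we say that $K$ has *type* $(m,s)$ if

- each row of each $K^a$ has at most $s$ nonzero entries, and
- for each $i$, the $i$th rows of the matrices $K^a$ span a space of dimension at most $m$.

For $n\geq2$, we can always take $s=n$ and $m=\min\{|\mathcal A|,n\}$.

**Unrolling.** Using $K$ in an episodic problem amounts to adding a clock. The *unrolling* $K_{[L]}$ has anchors $[n]\times\{0,\dots,L\}$ and acts on $w=(w_0,\dots,w_L)$ by

$$K^a_{[L]}w=(K^aw_1,\dots,K^aw_L,0).$$

**Growth rate.** For $\pi:[n]\to\mathcal A$, let $K^\pi$ take its $i$th row from $K^{\pi(i)}$. Define

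$$\kappa_L=\max_{\pi_1,\dots,\pi_L}\|K^{\pi_1}\cdots K^{\pi_L}\|_\infty,\qquad \sigma(K)=\lim_{L\to\infty}\kappa_L^{1/L}.$$

This is the joint spectral radius (Rota and Strang, 1960) of the matrices $K^\pi$. Submultiplicativity gives $\kappa_L\ge\sigma(K)^L$.

## 4 Assumptions

A norm on $\mathbb R^n$ is a *lattice norm* if $|v|\le|w|$ implies $\|v\|\le\|w\|$. For a family of matrices $J=(J^a)_a$, we use the mixed max-norm of Ávila Pires and Szepesvári:

$$T_Jw=\max_a|J^aw|,\qquad \|J\|=\sup_{w\ne0}\frac{\|T_Jw\|}{\|w\|}.$$

Note that $\|J^\pi\|\le\|J\|$ for every $\pi$.

A *weighted symmetric norm* has the form $\|\eta w\|_E$, where $\eta$ is a strictly positive vector and $\|\cdot\|_E$ is invariant under permutations and sign changes. Taking $E=\ell_p$ gives the weighted $L^p$ norm $\|\cdot\|_{p,\eta}$, which for $p=\infty$ is a weighted supremum norm. Weighted Orlicz and Lorentz norms of this form are further examples.

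**Assumption 1 (Contraction at $\gamma$ with baseline $Z$).** The matrix $\gamma Z$ has spectral radius less than one, and, in the given lattice norm,

$$\alpha:=\sum_{t\ge0}\gamma^{t+1}\big\|\big((K^a-Z)Z^t\big)_a\big\|<1 .$$

For $Z=0$, this is the condition $\gamma\|K\|<1$ of Ávila Pires and Szepesvári. The baseline is the usual small-gain device from robust control, and some such device is needed for a converse that covers all models. For instance, if every $K^a$ equals $c\begin{pmatrix}1&-1\\1&-1\end{pmatrix}$ with $c>0$, then $\sigma(K)=0$, although $\|K\|\ge2c$ in every lattice norm.

Our lower bound uses $Z=K^{\pi_0}$ for an arbitrary $\pi_0$. If the model has a *stop action*, meaning an action with $K^a=0$, we can therefore take $Z=0$ and work with the original condition.

## 5 Results

We first record what Assumption 1 guarantees. We then review the known comparisons between norms, and finally prove the lower bounds and their tightness.

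### 5.1 A viability result

For an unrolling, we equip the compressed space with the norm $\max_t\|w_t\|$. Let $B=\max_a\sup_{\|w\|\le1}\|\mathcal Q^aw\|_\infty$, and let $\varepsilon_{\mathcal W}$ be the larger value of $\|\max_a|\mathcal R(\mathcal P^a-\mathcal Q^a\mathcal R)V|\|$ over $V\in\{V^*,V^{\hat\pi}\}$.

**Proposition 1.** *Let $K$ satisfy Assumption 1 at $\gamma$, and put $\zeta=\sum_{t\ge0}\gamma^t\|Z^t\|$. Every model whose compressed kernel is $K$ or an unrolling of $K$ is viable, and*

$$\|V^*-V^{\hat\pi}\|_\infty\le2\gamma\varepsilon+\frac{2B\gamma^2\zeta}{1-\alpha}\,\varepsilon_{\mathcal W}.$$

For $Z=0$ we have $\zeta=1$, and this is the a priori bound of Ávila Pires and Szepesvári. The extension is routine and is proved in Appendix B. Observe that the length of the unrolling does not enter the bound.

### 5.2 Previous results on the choice of norm

For a general set of $n\times n$ matrices, the best Euclidean norm estimates the joint spectral radius within a factor $\sqrt n$ (Ando and Shih, 1998; Blondel et al., 2005). Polynomial Lyapunov functions of degree $2d$ achieve $\binom{n+d-1}{d}^{1/(2d)}$ (Parrilo and Jadbabaie, 2008), which is still of order $\sqrt n$ for fixed $d$. Bounds in terms of the number of matrices are of no help here, since there are $|\mathcal A|^n$ matrices $K^\pi$. Lee and Lim (2026) use the joint spectral radius of a policy-indexed family to analyze linear Q-learning.

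Friedland (2021) characterizes the best lattice norm of a single matrix. The closest work to ours concerns changes of density. A bounded linear operator on $L^p$ is bounded on a weighted $L^2$ space (Johnson and Jones, 1978). Kalton et al. (2019, Theorem 2.3.1), building on Maurey, Nikishin and Rubio de Francia, treat more general function lattices. A basic tool in this area is Krivine's form of Grothendieck's inequality (Lindenstrauss and Tzafriri, 1979, Theorem 1.f.14). It states that for every lattice norm, matrix $M$ and finite family of vectors $(w_j)$,

$$\Big\|\Big(\sum_j|Mw_j|^2\Big)^{1/2}\Big\|\le K_G\|M\|\,\Big\|\Big(\sum_j|w_j|^2\Big)^{1/2}\Big\|, \tag{1}$$

where $K_G<1.783$ is Grothendieck's constant.

Applied to a kernel of type $(m,s)$, these methods lose $O(\sqrt m)$ in weighted $L^2$ and $O(\sqrt s)$ in weighted supremum norm (see Lemma 8). We know of no earlier bound better than $O(\min\{\sqrt m,\sqrt s\})$.

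### 5.3 Lower bounds for factored linear models

For $2<p\le\infty$, write $q=p/(p-2)$, with $q=1$ at $p=\infty$. Thus $1/2-1/p=1/(2q)$. Define

$$\Delta_2(m,s)=\sqrt m,\qquad \Delta_p(m,s)=\max\{m^{1/p},\,2^qs^{1/2-1/p}\},\qquad \Gamma(m,s)=\exp\frac{\ln m\,\ln s}{2\ln(ms)}.$$

**Theorem 2 (The gain from any Banach lattice).** *Let $K$ have type $(m,s)$ and let $\|\cdot\|$ be any lattice norm. For each $p\in[2,\infty]$ there are weights $\eta$ with*

$$\|K\|_{p,\eta}\le76\,\Delta_p(m,s)\,\|K\|.$$

*Moreover, $\Delta_p(m,s)\le16\,\Gamma(m,s)$ for some $p$ that depends only on $m$ and $s$.*

The factor does not depend on the number of anchors. Since $\Delta_4(n,n)=4n^{1/4}$, the theorem also shows that no lattice beats weighted $L^4$ norms by more than $O(n^{1/4})$, however many actions there are.

The proof uses two lemmas, both proved in Appendix A. The first is our main technical result, and the second is the standard separation argument behind changes of density.

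**Lemma 3.** *Let $J$ have type $(m,s)$ and let $2\le p<\infty$. For every lattice norm and every finite family $(w_j)$,*

$$\Big\|\Big(\sum_j(T_Jw_j)^p\Big)^{1/p}\Big\|\le75\,\Delta_p(m,s)\,\|J\|\,\Big\|\Big(\sum_j|w_j|^p\Big)^{1/p}\Big\|.$$

**Lemma 4.** *Let $T:\mathbb R^n\to\mathbb R^n_+$ be continuous and positively homogeneous, and let $1\le p<\infty$. Suppose that, in some lattice norm, $\|(\sum_j(Tw_j)^p)^{1/p}\|\le c\|(\sum_j|w_j|^p)^{1/p}\|$ for all finite families. Then for each $c'>c$ there are weights $\eta$ such that $\|Tw\|_{p,\eta}\le c'\|w\|_{p,\eta}$ for all $w$.*

The idea of Lemma 3 is to split the entries of the $w_j$ by size. Only the large entries are charged for the number of actions, and only the small ones for the length of the rows. The remaining entries are sampled at random, after which each anchor needs just one sample, and hence just one action.

**Proof (of Theorem 2).** Assume $K\neq0$. For $p<\infty$, combine Lemmas 3 and 4, which give the bound with any constant larger than $75$. For $p=\infty$, use $\|K\|_{\infty,\eta}\le n^{1/p}\|K\|_{p,\eta}$ with $p$ large, together with $\Delta_p\to\Delta_\infty$.

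For the last claim, put $\mu=\log_2m$ and $q_0=\ln(ms)/\ln m$, so that

$$\Gamma=m^{(1-1/q_0)/2}=s^{1/(2q_0)}.$$

If $\mu\le8q_0$, then $\Delta_2=2^{\mu/(2q_0)}\Gamma\le16\Gamma$. Otherwise choose $p$ so that $1/q=1/q_0-4/\mu$. Then $1<q<2q_0$, and

$$m^{1/p}=m^{2/\mu}\,\Gamma=4\Gamma,\qquad 2^qs^{1/(2q)}\le2^{2q_0}s^{-2/\mu}\,\Gamma=4\Gamma.\qquad\blacksquare$$

Theorem 2 compares one contraction argument with another. The next theorem compares them with the actual policy error.

**Theorem 5 (Policy error lower bound).** *Let $K$ have type $(m,s)$. Fix $p\in[2,\infty]$, $\pi_0:[n]\to\mathcal A$ and $\gamma_0>0$, and write $\Delta=\Delta_p(m,s)$. Suppose that Assumption 1 at $\gamma_0$, with baseline $K^{\pi_0}$, fails in every weighted $L^p$ norm. Then*

$$\sigma(K)\ge\frac1{430\,\Delta\,\gamma_0}. \tag{2}$$

*Consequently, for all $\gamma\in(0,1)$, $L\ge1$ and $\varepsilon>0$, there are an MDP and a viable model with compressed kernel $K_{[L]}$, model error $\varepsilon$ and $\max_a\|\mathcal Q^a\|_\infty\le\max\{1,\|K\|_\infty\}$ such that*

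$$\|V^*-V^{\hat\pi}\|_\infty\ge\frac{\gamma^2\varepsilon}{2}\Big(\frac{\gamma}{430\,\Delta\,\gamma_0}\Big)^L.$$

Thus, once $\gamma>430\Delta\gamma_0$, no method of proof can give a bound of the kind in Proposition 1. With the exponent from Theorem 2, this threshold is $O(\Gamma\gamma_0)$. Inequality (2) also limits contraction arguments in non-lattice norms, because $\max_\pi\|K^\pi\|\ge\sigma(K)$ in every norm.

The second part of the theorem follows from (2) and a direct construction, given in Appendix B.

**Lemma 6.** *Let $\kappa_L>0$, $\gamma\in(0,1)$ and $\varepsilon>0$. There are an MDP and a viable model with compressed kernel $K_{[L]}$, model error $\varepsilon$ and $\max_a\|\mathcal Q^a\|_\infty\le\max\{1,\|K\|_\infty\}$ whose policy error is $\gamma^{L+2}\kappa_L\varepsilon/2$.*

**Proof (of Theorem 5).** By Lemma 6 and $\kappa_L\ge\sigma(K)^L$, it suffices to prove (2). Suppose that (2) fails, and choose $\beta>\sigma(K)$ with $430\Delta\gamma_0\beta<1$. We will verify Assumption 1 with $Z=K^{\pi_0}$. The spectral radius of $\gamma_0Z$ is at most $\gamma_0\sigma(K)<1$, so it remains to bound $\alpha$.

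We first build a lattice norm. The norm

$$N(w)=\sup_{L\ge0}\max_{\pi_1,\dots,\pi_L}\beta^{-L}\|K^{\pi_1}\cdots K^{\pi_L}w\|_\infty$$

is finite and satisfies $N(K^\pi w)\le\beta N(w)$ for all $\pi$. Set $\|w\|=\max_DN(Dw)$, where $D$ ranges over diagonal sign matrices. By convexity, $\|w\|=\max_{|v|\le|w|}N(v)$, so this is a lattice norm that dominates $N$.

Let $J_t=((K^a-Z)Z^t)_a$. Given $w$ and $D$, there are a policy $\pi$ and a sign matrix $D'$ with $D\,T_{J_0}w=D'(K^\pi-Z)w$. Let $\pi_\pm$ agree with $\pi$ where $D'_{ii}=\pm1$, and with $\pi_0$ elsewhere. Then

$$D'(K^\pi-Z)=K^{\pi_+}-K^{\pi_-}.$$

Hence $\|T_{J_0}w\|\le2\beta N(w)$. Replacing $w$ by $Z^tw$ gives $\|J_t\|\le2\beta^{t+1}$.

Now let $p<\infty$. We look for weights that serve all the $J_t$ at once. The family $J_t$ has type $(m,2s^{t+1})$, and $\Delta_p(m,2s^{t+1})\le\sqrt2\,\Delta^{t+1}$. Lemma 3 therefore holds for $J_t$ with total constant at most $213(\beta\Delta)^{t+1}$. Define

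$$Tw=\Big(\sum_{t\ge0}\big((2\beta\Delta)^{-(t+1)}T_{J_t}w\big)^p\Big)^{1/p}.$$

The series converges uniformly on bounded sets, so $T$ is continuous. Also,

$$\Big(\sum_j(Tw_j)^p\Big)^{1/p}\le\sum_{t\ge0}(2\beta\Delta)^{-(t+1)}\Big(\sum_j(T_{J_t}w_j)^p\Big)^{1/p},$$

so $T$ satisfies the hypothesis of Lemma 4 with $c=213$. We obtain weights with $\|J_t\|_{p,\eta}\le214(2\beta\Delta)^{t+1}$ for every $t$. Since $x:=2\gamma_0\beta\Delta<1/215$, it follows that

$$\alpha\le\frac{214x}{1-x}<1,$$

a contradiction.

For $p=\infty$, run the same argument with a large finite exponent $p'$. Passing to $\|\cdot\|_{\infty,\eta}$ multiplies $\alpha$ by at most $n^{1/p'}$, and $\Delta_{p'}\to\Delta_\infty$. The strict inequality therefore persists for large $p'$. $\blacksquare$

### 5.4 Tightness

The following example combines an orthogonal matrix, which favors $L^2$, with a deterministic MDP, which favors the supremum norm. By Theorems 2 and 5, no model is worse by more than a constant factor.

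**Theorem 7 (Theorems 2 and 5 are tight).** *For all $m,s\ge2$ there is a kernel $K$ of type $(m,s)$, with $m$ actions and an additional stop action, that has the following properties.*

1. *In some lattice norm, $\|K\|=1$. Hence Proposition 1 applies for every $\gamma<1$, with $Z=0$ and $\alpha=\gamma$.*
2. *In every weighted symmetric norm, $\|K\|\ge\Gamma(m,s)/2$.*
3. *For $p\in[2,\infty]$ and all weights, $\|K\|_{p,\eta}\ge\max\{m^{1/p},(s/2)^{1/2-1/p}\}$.*
4. *In any lattice norm and with any baseline, Assumption 1 requires $\gamma\|K\|<2$.*

*If $m=s$ is a power of two, then $n=2m$ anchors suffice, and the bound in part 2 improves to $(n/2)^{1/4}$.*

**Proof.** Let $s'$ be the largest power of two not exceeding $s$. Choose $j\geq1$ with $h:=(s')^j\ge m$. Let $H$ be the $s'\times s'$ Sylvester–Hadamard matrix, normalized to be orthogonal, and define $U$ on $\mathbb R^h$ by

$$U(x_1\otimes\cdots\otimes x_j)=x_2\otimes\cdots\otimes x_j\otimes Hx_1 .$$

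The matrix $U$ is orthogonal and has $s'$ nonzero entries per row. All entries of $U^j=H^{\otimes j}$ have modulus $h^{-1/2}$.

Take two blocks of $h$ anchors, with the second indexed by the integers modulo $h$. Besides the stop action, let

$$K^a(x,y)=\big(Ux,\ (y_{mi+a})_i\big),\qquad a=0,\dots,m-1 .$$

Part 1 holds for the norm $\max\{\|x\|_2,\|y\|_\infty\}$. Part 4 follows from $|K^aw|\le|(K^a-Z)w|+|(0-Z)w|$, which gives $\|K\|\le2\|(K^a-Z)_a\|$.

Now fix a weighted symmetric norm, normalized so that $\|e_1\|_E=1$. Write $\lambda=\|K\|$, and let $\phi$ be the $E$-norm of the indicator of a block.

In the second block, choose an anchor $i$ of smallest weight. In $k=\lceil\ln h/\ln m\rceil$ steps, every anchor of this block can reach every anchor of the block, so $T_K^k(0,e_i)=(0,\mathbf 1)$. Comparing norms gives

$$\lambda^k\ge\phi. \tag{3}$$

In the first block, choose an anchor $i$ of largest weight and put $x=(U^j)^\top e_i$. Then $\|(x,0)\|\le\eta_i\phi/\sqrt h$, while $j$ applications of action $0$ send $(x,0)$ to $(e_i,0)$. Hence

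$$\lambda^j\ge\sqrt h/\phi. \tag{4}$$

Multiplying (3) and (4) gives $\lambda\ge h^{1/(2(j+k))}$, which tends to $\Gamma(m,s')$ as $j\to\infty$. Since $0\le\partial\ln\Gamma/\partial\ln s\le1/2$, we have $\Gamma(m,s')\ge\Gamma(m,s)/\sqrt2$. This proves part 2 for large $j$. When $m=s=s'$, taking $j=k=1$ gives the final claim.

For part 3, inequality (4) with $\phi=h^{1/p}$ gives $\lambda\ge(s')^{1/2-1/p}$, which settles $p=\infty$. For $p<\infty$, each anchor of the second block has $m$ distinct successors, so

$$\sum_i\|T_K(0,e_i)\|_{p,\eta}^p=m\sum_i\|(0,e_i)\|_{p,\eta}^p .$$

Thus $\lambda\ge m^{1/p}$ as well. $\blacksquare$

## 6 Discussion and summary

The generality of Banach lattices in the analysis of Ávila Pires and Szepesvári has real content. It can enlarge the admissible discount factor by $\Theta(\sqrt n)$ over weighted supremum norms, and by $\Theta(n^{1/4})$ over all weighted symmetric norms together. Once a baseline is allowed, or when the model can stop, no analysis that is uniform in the horizon can gain more.

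The results also indicate which exponent to use for a signed kernel. The two obstructions in Theorem 7 balance at $p=2+2\ln m/\ln s$. This is close to $2$ for dense models with few actions, large for local models with many actions, and equal to $4$ when $m=s$.

There are three limitations. First, the constants are large and have not been optimized. Second, Theorem 5 concerns unrollings, in which rewards may depend on time, so it does not rule out arguments other than contraction for purely stationary problems. Third, we prove that good weights exist but give no efficient way to find or verify them. Quadratic and sum-of-squares certificates are found by semidefinite programming, and we leave open whether a polynomial-time certificate can attain the factor $n^{1/4}$.

## Appendix A: General results

We begin with three consequences of (1). That inequality also holds with integrals in place of sums, because any matrix $\int gg^\top d\nu$ can be written as a finite sum $\sum_jw_jw_j^\top$.

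**Lemma 8.** *Let $J$ have type $(m,s)$, with $\|J\|\le1$ in a lattice norm, and write $T=T_J$.*

*(a) For square-integrable $g:\Omega\to\mathbb R^n$, $\ \|(\int(Tg)^2d\nu)^{1/2}\|\le K_G\sqrt m\,\|(\int g^2d\nu)^{1/2}\|$.*

*(b) For a finite family $(v_l)$, $\ \|\max_lTv_l\|\le K_G\|(\sum_lv_l^2)^{1/2}\|$.*

*(c) For $f\ge0$, the vector $z$ with $z_i=\max_a\sum_k|J^a_{ik}|f_k$ satisfies $\|z\|\le K_G\sqrt s\,\|f\|$.*

**Proof.** In each part we choose a policy $\pi$ and apply (1) to $J^\pi$.

(a) By the theorem of Kiefer and Wolfowitz (1960), if finitely many vectors $k_a$ span a space of dimension at most $m$, then some probability vector $\xi$ satisfies $\max_a\langle k_a,w\rangle^2\le m\sum_a\xi_a\langle k_a,w\rangle^2$ for all $w$. Applied to the $i$th rows, this gives $\int(Tg)_i^2\le m\max_a\int(J^ag)_i^2$. Let $\pi(i)$ attain the maximum.

(b) Let $\pi(i)$ be the action in a pair $(a,l)$ that maximizes $|J^av_l|_i$. Then $\max_lTv_l\le(\sum_l|J^\pi v_l|^2)^{1/2}$.

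(c) Let $\pi(i)$ attain $z_i$. By Cauchy–Schwarz, $z\le\sqrt s\,(\sum_k|J^\pi(f_ke_k)|^2)^{1/2}$, while $(\sum_k|f_ke_k|^2)^{1/2}=f$. $\blacksquare$

The next proof borrows the splitting by size from Marcinkiewicz interpolation. Its sampling step is in the spirit of Nikishin's factorization theorem and of LePage's series for stable laws.

**Proof (of Lemma 3).** We may assume $\|J\|=1$. The case $p=2$ is Lemma 8(a), so let $p>2$. Put

$$T=T_J,\qquad f=\Big(\sum_j|w_j|^p\Big)^{1/p},\qquad F=\Big(\sum_j(Tw_j)^p\Big)^{1/p}.$$

If $f_k=0$, then coordinate $k$ vanishes in every $w_j$, and we read ratios with denominator $f_k$ as zero.

*Step 1: splitting.* Let $\Omega$ be the set of pairs $(j,u)$ with $u>0$, and let $\nu$ be the product of counting measure and Lebesgue measure. Define $g(j,u)=u^{-1/p}w_j$. For every $c>0$,

$$\nu\{|g_k|>c\}=(f_k/c)^p,\qquad \nu\{(Tg)_i>c\}=(F_i/c)^p. \tag{5}$$

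Integrating the first identity gives

$$\int g_k^2\,\mathbf 1\{|g_k|>cf_k\}\,d\nu=q\,c^{2-p}f_k^2. \tag{6}$$

Set

$$\tau=s^{-1/p}<1,\qquad b=\max\{s^{1/(2q)},\,2^{1-q}m^{1/p}\}>1.$$

Split $g=g^{\rm lo}+g^{\rm mid}+g^{\rm hi}$ coordinatewise, according to whether $|g_k|/f_k$ lies in $[0,\tau]$, $(\tau,b]$ or $(b,\infty)$.

*Step 2: small and large entries.* With $z$ as in Lemma 8(c), we have $Tg^{\rm lo}\le\tau z$ everywhere. Since $\tau\sqrt s=s^{1/(2q)}\le b$,

$$\|\tau z\|\le K_G\,b\,\|f\|. \tag{7}$$

Let $x=(\int(Tg^{\rm hi})^2d\nu)^{1/2}$. By Lemma 8(a) and (6),

$$\|x\|\le K_G\sqrt{qm}\;b^{1-p/2}\|f\|. \tag{8}$$

*Step 3: intermediate entries.* Define

$$y_i=\inf\{c\ge0:\ \nu\{(Tg^{\rm mid})_i>c\}\le1\}.$$

We claim that

$$\|y\|\le19K_G\sqrt q\;b\,\|f\|. \tag{9}$$

By (5), the set on which $g^{\rm mid}\ne0$ has finite measure. Let $\Xi$ be a Poisson process on this set with intensity $\nu$. Put

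$$\psi_k=\Big(\frac{g_k^{\rm mid}}{bf_k}\Big)^2\in[0,1],\qquad S_k=\sum_{\omega\in\Xi}\psi_k(\omega),\qquad\theta=\ln b .$$

The exponential formula for Poisson processes gives $\ln\mathbb Ee^{\theta S_k}=\int(e^{\theta\psi_k}-1)\,d\nu$. We split this integral in two.

- Where $\theta\psi_k\le1$, the integrand is at most $2\theta\psi_k$. By (6), $\int\psi_k\,d\nu\le q\tau^{2-p}/b^2=qs^{1/q}/b^2\le q$. This part contributes at most $2\theta q$.
- By (5), the set where $\theta\psi_k>1$ has measure at most $\theta^{p/2}b^{-p}\le b^{-p/2}\le1/b$. The integrand is at most $e^\theta=b$, so this part contributes at most $1$.

Since $q\theta\ge\frac12\ln s$ and $s\ge2$, Markov's inequality yields

$$\Pr(S_k>10q)\le e^{1-8q\theta}\le e\,s^{-4}\le\frac1{2s}. \tag{10}$$

For $\omega\in\Xi$, obtain $v(\omega)$ from $g^{\rm mid}(\omega)$ by setting to zero every coordinate $k$ with $S_k>11q$. Then $\sum_{\omega\in\Xi}v(\omega)^2\le11q\,b^2f^2$ for every outcome of $\Xi$. Taking an empty maximum to be zero, Lemma 8(b) gives

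$$\Big\|\max_{\omega\in\Xi}Tv(\omega)\Big\|\le K_G\sqrt{11q}\;b\,\|f\|. \tag{11}$$

Fix $i$ with $y_i>0$. The set $\{(Tg^{\rm mid})_i\ge y_i\}$ has measure at least one. Since $\nu$ has no atoms, it contains a set $E_i$ of measure exactly one. With probability $1/e$, the process has exactly one point $\omega$ in $E_i$. Condition on this event and on $\omega$, and choose an action $a$ with $|J^ag^{\rm mid}(\omega)|_i\ge y_i$.

The points outside $E_i$ are independent of those inside. Their contribution to $S_k$ is at most $S_k$, so it obeys the tail bound (10), also after the conditioning. The point $\omega$ contributes at most $1\le q$. Row $i$ of $J^a$ involves at most $s$ coordinates, so with conditional probability at least $1/2$ none of them is set to zero. In that case $(Tv(\omega))_i\ge y_i$.

Consequently $\mathbb E\max_{\omega\in\Xi}Tv(\omega)\ge y/(2e)$ coordinatewise. Monotonicity and convexity of the norm, together with (11) and $2e\sqrt{11}<19$, prove (9).

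*Step 4: recombining.* Put $y'=y+\tau z$. By (7) and (9), $\|y'\|\le20K_G\sqrt q\,b\|f\|$. Since $T$ is subadditive, for each $i$ we have

$$(Tg^{\rm hi})_i\ge(Tg)_i-y'_i$$

outside a set of measure at most one. By (5), the decreasing rearrangement of $(Tg)_i$ is $u\mapsto F_iu^{-1/p}$. Hence

$$x_i^2\ge\int_1^\infty(F_iu^{-1/p}-y_i')_+^2\,du\ge(F_i-2^{q/p}y'_i)_+^2\int_1^{2^q}u^{-2/p}\,du=q\,(F_i-2^{q/p}y'_i)_+^2 .$$

Thus $F\le2^{q/p}y'+x/\sqrt q$. Using (8) and $2^{q/p}\sqrt q\le2^q$, we get

$$\|F\|\le K_G\big(20\cdot2^qb+\sqrt m\,b^{1-p/2}\big)\|f\|.$$

The definition of $b$ gives $2^qb\le2\Delta_p$. Since $p/2-1=1/(q-1)$ and $p(q-1)=2q$, it also gives

$$\sqrt m\,b^{1-p/2}\le2m^{1/2-1/(2q)}=2m^{1/p}\le2\Delta_p.$$

Therefore $\|F\|\le42K_G\Delta_p\|f\|\le75\Delta_p\|f\|$. $\blacksquare$

**Proof (of Lemma 4).** Let $\mathcal C$ be the convex hull of the compact set $\{(Tw)^p-(c')^p|w|^p:\|w\|_\infty=1\}$. Suppose that $\mathcal C$ contains a nonnegative vector. Absorbing the convex coefficients by homogeneity gives a nonzero family with

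$$\Big(\sum_j(Tw_j)^p\Big)^{1/p}\ge c'\Big(\sum_j|w_j|^p\Big)^{1/p},$$

which contradicts the hypothesis.

So the compact convex set $\mathcal C$ is disjoint from the closed cone $\mathbb R^n_+$. Separation gives $\rho\ge0$ with $\langle\rho,v\rangle<0$ for all $v\in\mathcal C$. By compactness, $\rho$ can be perturbed to be strictly positive. Take $\eta=\rho^{1/p}$. $\blacksquare$

## Appendix B: MDP-specific results

**Proof (of Proposition 1).** Let $c_l=\gamma^l\max_{\pi_1,\dots,\pi_l}\|K^{\pi_l}\cdots K^{\pi_1}\|$, with $c_0=1$. We first show that

$$\sum_{l\ge0}c_l\le\frac{\zeta}{1-\alpha}. \tag{12}$$

Starting from a unit vector $x_0=y_0$, set $x_l=\gamma K^{\pi_l}x_{l-1}$ and $y_l=\gamma(K^{\pi_l}-Z)x_{l-1}$. Then $x_l=\sum_{j\le l}(\gamma Z)^{l-j}y_j$. Let $Y_l$ be the largest possible value of $\|y_l\|$, and let $a_t$ be the $t$th term of the series defining $\alpha$. We have $Y_0=1$ and $Y_l\le\sum_{j<l}a_{l-1-j}Y_j$ for $l\geq1$. Every partial sum $S$ of $(Y_l)$ therefore satisfies $S\le1+\alpha S$. Since $c_l\le\sum_{j\le l}\gamma^{l-j}\|Z^{l-j}\|Y_j$, inequality (12) follows.

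A difference $\max_a\phi_a-\max_a\phi'_a$ is a convex combination of the numbers $\phi_a-\phi'_a$. Hence the $l$th iterate of the compressed Bellman operator of $K$ is $c_l$-Lipschitz. As $c_l\to0$, the model is viable. For an unrolling, viability follows by backward recursion.

Fix $V\in\{V^*,V^{\hat\pi}\}$ and put $d=\mathcal RV-u^*$. Subtracting the Bellman equations at the anchors gives $d=\gamma\bar Kd+\gamma\bar e$, where $\bar K$ is a convex combination of the $K^\pi$ and $\|\bar e\|\le\varepsilon_{\mathcal W}$. For $V^*$ this uses the observation about maxima. For $V^{\hat\pi}$ it uses that $\hat\pi$ attains the maximum defining $u^*$. For an unrolling, the equation reads $d_t=\gamma\bar K_td_{t+1}+\gamma\bar e_t$ with $d_{L+1}=0$. In both cases, iterating and applying (12) gives $\|d\|\le\gamma\zeta\varepsilon_{\mathcal W}/(1-\alpha)$.

Finally, let $U^*=\max_a(r^a+\gamma\mathcal Q^au^*)$. The same subtraction at an arbitrary state gives $\|V-U^*\|_\infty\le\gamma\varepsilon+\gamma B\|d\|$. Adding the bounds for the two choices of $V$ completes the proof. $\blacksquare$

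**Proof (of Lemma 6).** Choose $\pi_0,\dots,\pi_{L-1}$, an index $i_0$ and signs $\xi\in\{\pm1\}^n$ with

$$(K^{\pi_0}\cdots K^{\pi_{L-1}}\xi)_{i_0}=\kappa_L,$$

and put $\delta=\gamma^{L+2}\kappa_L\varepsilon/2$. The states are the anchors $(i,t)$ together with $x_{\rm start}$, $x_{+1}$, $x_{-1}$ and $\bot$. The true MDP is deterministic:

- The state $\bot$ is absorbing and has reward zero.
- At $x_{\pm1}$, every action earns $\pm\varepsilon$ and leads to $\bot$.
- At $(i,L)$, every action earns $\gamma\varepsilon\xi_i$ and leads to $x_{-\xi_i}$.
- At $(i,t)$ with $t<L$, every action leads to $\bot$. Action $\pi_t(i)$ earns zero, and the others earn $-C$ for a large constant $C$.
- At $x_{\rm start}$, one action earns $-\delta$ and leads to $(i_0,0)$. The others earn zero and lead to $\bot$.

The rows of $\mathcal Q$ at the anchors are those of $K_{[L]}$. The row for the distinguished action at $x_{\rm start}$ selects the coordinate $(i_0,0)$. All other rows are zero.

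Backward recursion gives $u_L^*=\gamma\varepsilon\xi$. For $C$ large enough, $\pi_t(i)$ is the unique greedy action at $(i,t)$, so $u_t^*=\gamma K^{\pi_t}u^*_{t+1}$. Hence $\gamma(u_0^*)_{i_0}=2\delta$, and $\hat\pi$ takes the distinguished action at $x_{\rm start}$.

Both $V^*$ and $V^{\hat\pi}$ vanish at $\bot$ and at every anchor. The model therefore predicts a next-state value of zero everywhere. The true next-state value is also zero, except at the anchors $(i,L)$, where it is $-\varepsilon\xi_i$. So the model error is $\varepsilon$. Finally, $V^*(x_{\rm start})=0$ and $V^{\hat\pi}(x_{\rm start})=-\delta$, and the two functions agree at all other states. $\blacksquare$
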